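# The Price of Speed in Reliable Inquiry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reliable inductive method is data-minimal if its convergence time cannot be improved. Schulte characterized the discovery problems that such a method can solve with at most $n$ retractions. This paper extends his characterization to all ordinal bounds and to arbitrary deadlines for convergence, and then determines exactly how many retractions speed can cost. Let $m$ be the least retraction bound for reaching the truth, $r$ the least bound for merely keeping an unrefuted conjecture, and $d$ the least bound for a data-minimal method. For finite values, $\max(m,r)\le d\le 2m+r$. I establish the transfinite form of this law and show that every triple of ordinals that obeys it occurs. Sharp bounds are also given for finitely many hypotheses, for finitely many evidence items, and for speeding up a given method.

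## 1. Speed and Steadiness as Ends of Inquiry

An inquirer who is sure to reach the truth may still reach it badly. She may be slow, or she may have to take back much of what she says. Waiting for more evidence guards against the second fault by committing the first. A means-ends theory of induction should say how much steadiness she must give up in order to be fast.

Formal learning theory makes both aims precise. A reliable method is *data-minimal* if no other reliable method converges sooner on some data stream and later on none; the comparison goes back to [Gold 1967]. Steadiness is measured by a worst-case bound on retractions, which may be an ordinal [Freivalds and Smith 1993]. Schulte characterized the problems that can be solved with $n$ retractions, and those that can be solved with $n$ retractions by a data-minimal method [Schulte 1999, Thms. 15 and 17].

The first of these characterizations has well-known transfinite counterparts. Ordinal retraction bounds correspond to derived sets [Apsītis 1994], to accumulation order [Luo and Schulte 2006], to Hertling's levels of discontinuity [de Brecht 2014], and to a remainder operation originating with Wadge [Alexander 2016]. These results impose no requirement of speed. Time has entered later work as a way to choose among methods that already minimize retractions [Schulte *et al.* 2007], and through the timed retractions of the Ockham efficiency theorems [Kelly 2004], [Kelly and Mayo-Wilson 2010]. For methods that must be data-minimal, Schulte's second theorem is the strongest general result that I know. It treats finite bounds only, and it gives no law relating the two retraction counts.

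This paper answers two questions. (1) When can a data-minimal method meet given deadlines within a given ordinal bound? (2) By how much can the best such bound exceed the best bound for a method that is allowed to wait?

Theorem 9 answers the first question. The main results, Theorems 10 and 11, answer the second. They separate the cost of finding the truth from the cost of always having a tenable conjecture, and they list exactly the values that the cost of doing both can take. Theorems 14 and 15 give the exact worst cases when there are finitely many hypotheses or finitely many evidence items. As in [Schulte 1999], methods need not be computable. All proofs are in Section 8.

## 2. Discovery Problems

I follow the framework of [Kelly 1996] and [Schulte 1999]. Let $E$ be a set of evidence items. A **data stream** $\varepsilon$ is an infinite sequence from $E$, and $\varepsilon|n$ consists of its first $n$ items. A stream **passes through** each of its finite initial segments. The length of a finite sequence $e$ is $|e|$, and $\langle\rangle$ is the empty sequence.

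**Definition 1.** *A **discovery problem** is a pair $P=(\mathcal H,K)$, where $K$ is a nonempty set of data streams and $\mathcal H$ is a partition of $K$ into nonempty sets, called **hypotheses**. The hypothesis containing $\varepsilon\in K$ is $\mathcal H(\varepsilon)$.*

A **tree** is a set of finite sequences closed under initial segments. A **branch** of a tree is a stream all of whose finite initial segments lie in it. Throughout, $T$ is the tree of finite initial segments of members of $K$, and its members are **nodes**. A **child** of a node extends it by one item. The set $K$ is **closed** if it contains every branch of $T$. A hypothesis is **live** at $e$ if one of its streams passes through $e$.

**Definition 2.** *A **method** is a function $\delta:T\to\mathcal H\cup\{?\}$.*

1. *Its **modulus** $\operatorname{mod}(\delta,\varepsilon)$ on $\varepsilon\in K$ is the least $n$ such that $\delta(\varepsilon|n')=\mathcal H(\varepsilon)$ for all $n'\ge n$, or $\infty$ if there is none.*
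2. *It is **reliable** if its modulus is finite on every stream in $K$.*
3. *It is **data-minimal** if it is reliable and no reliable method has a modulus that is nowhere larger and somewhere smaller.*

Schulte's methods output propositions. To translate, read a consistent proposition entailing a hypothesis $H$ that meets $K$ as $H$, and read any other as "?". In the modulus I count stage $n$ itself, as does the proof of [Schulte 1999, Thm. 8].

**Definition 3.** *A method $\delta$ **retracts** at a child $e'$ of $e$ if $\delta(e)\in\mathcal H$ and $\delta(e')\ne\delta(e)$. A **counter** for $\delta$ is an ordinal-valued function $c$ on $T$ such that $c(e')\le c(e)$ for every child $e'$ of $e$, with strict inequality if $\delta$ retracts at $e'$. The method **has bound** $\alpha$ if it has a counter with $c(\langle\rangle)\le\alpha$.*

For finite $n$, having bound $n$ means retracting at most $n$ times on each stream in $K$.

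## 3. Three Riddles of Induction

Three variations on Goodman's Riddle [Goodman 1983] show what a general theory has to explain.

**3.1. The Infinitely Iterated Riddle.** Either all emeralds are green, or they are green before some critical time and blue from then on. Each stream is a hypothesis of its own. Projecting green until a blue emerald appears is data-minimal and takes one retraction. No reliable method does better [Schulte 1999, Prop. 11]. Here speed is free.

**3.2. The Riddle Without Green.** Remove the all-green stream. A patient inquirer now waits for the first blue emerald and never retracts. An inquirer who must always name an unrefuted critical time can be refuted again and again. Removing a hypothesis has lowered the cost of slow inquiry to zero and raised the cost of fast inquiry beyond every ordinal.

**3.3. The Fading Riddle.** There are three hypotheses: all emeralds are green; all are blue; or, after a finite run in one of these colours, they are black forever. Waiting for one observation gives a method with one retraction. Avoiding refutation is free, since the third hypothesis is always live. Yet a reliable method that conjectures at once can be made to retract twice. Choose whichever of "all green" and "all blue" it did not conjecture, show that colour until the method agrees, and then show black. So the cost of speed can exceed the cost of reliability plus the cost of avoiding refutation.

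## 4. Fast Convergence With Deadlines

A method $\delta$ **projects** at $e$ if $\delta(e)$ is a hypothesis and, along some stream in $K$ through $e$, the method keeps that hypothesis from $e$ onward.

**Proposition 4** [Schulte 1999, Thm. 8]. *A reliable method is data-minimal $\iff$ it projects at every node.*

Data-minimality says that a method cannot be improved everywhere. It does not say on which streams the method is fast. Deadlines let us specify that too.

**Definition 5.** *A **deadline function** is a map $t:K\to\omega\cup\{\infty\}$. A method $\delta$ **meets** $t$ if $\operatorname{mod}(\delta,\varepsilon)\le t(\varepsilon)$ for all $\varepsilon\in K$.*

1. *A hypothesis $H$ is **due** at $e$ if some $\varepsilon\in H$ through $e$ has $t(\varepsilon)\le|e|$.*
2. *A **witness** for $H$ at $e$ is a stream $\tau\in H$ through $e$ such that no other hypothesis is due at any $\tau|n$ with $n\ge|e|$.*
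3. *$H$ is **tenable** at $e$ if it has a witness there. A method is **tenable** if at every node it outputs a hypothesis tenable at that node.*

Thus a method meets $t$ exactly when it conjectures each hypothesis wherever that hypothesis is due. "Without deadlines" means that $t$ is constantly $\infty$. In that case the tenable hypotheses are the live ones.

**Lemma 6.** *Fix a problem and a deadline function $t$.*

1. *Every tenable method meets $t$. Every data-minimal method that meets $t$ is tenable.*
2. *If a reliable tenable method has bound $\beta$, then some data-minimal method with the same initial conjecture meets $t$ and has bound $\beta$.*

We can now name the three costs to be compared.

**Definition 7.** *Given a problem and a deadline function $t$, let*

- *$m$ be the least bound of a reliable method that meets $t$;*
- *$r$ be the least bound of a tenable method, reliable or not;*
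- *$d$ be the least bound of a data-minimal method that meets $t$.*

*Each is $\infty$, regarded as larger than every ordinal, if there is no such bound.*

## 5. The Topology of Fast Inquiry With Ordinal Bounds

The characterization proceeds by pruning the tree of evidence. We remove a node when a single hypothesis serves for everything that remains above it.

**Definition 8.** *Let $S\subseteq T$ be a tree. A hypothesis $H$ **covers** a node $e$ **in** $S$ if*

*(a) $H$ is tenable at every $f\in S$ with $f\supseteq e$, and*

*(b) $H$ contains every branch of $S$ that passes through $e$ and belongs to $K$.*

*Let $T^0=T$. Let $T^{\xi+1}$ consist of the nodes of $T^\xi$ that no hypothesis covers in $T^\xi$. At limit ordinals take intersections.*

A hypothesis that covers $e$ also covers the extensions of $e$, so each $T^\xi$ is a tree. Nodes outside $S$ are covered vacuously. For two hypotheses, clause (b) alone gives essentially the remainder operation of [Alexander 2016]. Clause (a) accounts for speed.

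**Theorem 9.** *Let a discovery problem, a deadline function $t$, a hypothesis $H$ and an ordinal $\beta$ be given. Some data-minimal method starts with $H$, meets $t$ and has bound $\beta$ $\iff$ $H$ is tenable at $\langle\rangle$ and covers $\langle\rangle$ in $T^\beta$.*

*Hence $d$ is the least $\beta$ for which $T^{\beta+1}$ is empty, and $d=\infty$ if there is none.*

For finite $\beta$ and without deadlines, the left side is the property characterized in [Schulte 1999, Thm. 17].

In the infinitely iterated Riddle, $T^1$ consists of the all-green nodes, which "all green" covers, so $d=1$. In the Riddle without green, $T^1$ is the same tree, but no hypothesis stays live along it. The pruning stalls, and $d=\infty$.

For a transfinite example take Kelly's Hypergrue problem [Schulte 1999, Sec. 6]. Emeralds start out green, and a first colour change at time $n$ permits $n$ further changes. A node at which $j$ changes remain belongs to $T^j$ but not to $T^{j+1}$. So $T^\omega$ consists of the all-green nodes and $d=\omega$. The only optimal first conjecture is "all green".

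## 6. The Price of Speed

**6.1. The General Law.** Write $\oplus$ for the natural (Hessenberg) sum. Thus $\mu\oplus\nu$ is the least ordinal greater than all $\mu'\oplus\nu$ with $\mu'<\mu$ and all $\mu\oplus\nu'$ with $\nu'<\nu$. This operation is commutative, associative and strictly increasing in each argument, and $\mu\oplus n=\mu+n$ for finite $n$.

Products are ordinary ordinal products. In particular, the ordinals below $2\cdot\theta$ are those of the form $2\cdot\xi$ or $2\cdot\xi+1$ with $\xi<\theta$. Finally, put

$$\hat\alpha=\begin{cases}\alpha&\text{if }\alpha\text{ is finite,}\\ \alpha+1&\text{if }\alpha\text{ is infinite.}\end{cases}$$

The positive ordinals $\le\alpha$ are exactly the $1+\xi$ with $\xi<\hat\alpha$.

**Theorem 10.** *For every discovery problem and every deadline function, $d<\infty$ if and only if $m<\infty$ and $r<\infty$. In that case*

$$\max(m,r)\ \le\ d\ \le\ (2\cdot\hat m)\oplus r .$$

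For finite values the upper bound is $2m+r$. If $m=\lambda+n$ with $\lambda$ an infinite limit ordinal, it is $(\lambda+2n+2)\oplus r$.

The factor two arises as follows. When a conjecture is refuted, a patient inquirer can wait until its successor is clear. A fast inquirer must adopt a stopgap at once, and may then have to retract the stopgap too. The next theorem shows that this can happen every time, and that no other law constrains the three costs.

**Theorem 11.** *Let $\alpha,\beta,\gamma$ be ordinals. There is a discovery problem with $m=\alpha$, $r=\gamma$ and $d=\beta$ $\iff$*

$$\max(\alpha,\gamma)\le\beta\le(2\cdot\hat\alpha)\oplus\gamma .$$

*The problem can be chosen with $K$ closed and without deadlines.*

The worst case already occurs in Gold's paradigm of language identification from text. There a class of nonempty countable sets, the languages, is given. The set $K$ consists of all enumerations of these languages, and two streams belong to the same hypothesis when they enumerate the same language.

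**Proposition 12.** *For all countable $\alpha$ and $\gamma$, some language identification problem over a countable alphabet, without deadlines, has $m=\alpha$, $r=\gamma$ and $d=(2\cdot\hat\alpha)\oplus\gamma$.*

Theorem 10 also explains the Riddle without green. With countably many hypotheses, the defect of that example is the only way in which speed can destroy every ordinal bound.

**Corollary 13.** *Suppose that there are no deadlines, $\mathcal H$ is countable and $m<\infty$. Then $d<\infty$ $\iff$ along every branch of $T$, whether or not it belongs to $K$, some hypothesis stays live forever.*

**6.2. Finitely Many Hypotheses.** Here two tasks come apart. We may look for *some* data-minimal method, or for one that is nowhere slower than a method we already have. The first task has an additive price and the second a multiplicative one.

**Theorem 14.** *Let $k\ge2$ be finite. Suppose that a problem has at most $k$ hypotheses and a reliable method $M$ with bound $\alpha$.*

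1. *Some data-minimal method has bound $\alpha+(k-1)$.*
2. *Some data-minimal method that is nowhere slower than $M$ has bound $(k-1)\cdot(\hat\alpha+1)$.*

*Neither bound can be lowered for any $k$ and $\alpha$.*

**6.3. Finitely Many Evidence Items.** Schulte's one-shot and iterated Riddles have finite $E$ and closed $K$. For such problems $m$ alone limits $d$, however many hypotheses there are.

**Theorem 15.** *Suppose that $E$ is finite, $K$ is closed, there are no deadlines and $m<\infty$. Then*

$$m\le d<\omega\cdot(m+1).$$

*Conversely, if $\alpha$ is countable and $\alpha\le\beta<\omega\cdot(\alpha+1)$, some such problem with two evidence items has $m=\alpha$ and $d=\beta$.*

For instance, there is a closed two-colour problem in which one retraction suffices for a patient inquirer, while no data-minimal method has any finite bound.

## 7. Conclusion

A fast inquirer has two jobs. She must converge to the truth, and she must hold a tenable hypothesis at every stage. Doing both costs at least as much as the harder job and at most $(2\cdot\hat m)\oplus r$, and every value in between occurs. For a particular problem, with any deadlines, pruning the evidence tree yields the exact cost and an optimal method.

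All of these quantities depend only on which streams are possible, which hypotheses they satisfy, and when answers are due. They therefore share the independence of language that Schulte emphasized for finite bounds.

## 8. Proofs

**Proposition 4.** *A reliable method is data-minimal $\iff$ it projects at every node.*

**Proof.** I include the argument for completeness. A reliable $\delta$ projects at $e$ exactly when $\operatorname{mod}(\delta,\tau)\le|e|$ for some $\tau\in K$ through $e$.

($\Leftarrow$) Let $\delta'$ be nowhere slower than $\delta$. Given $e$, choose such a $\tau$. Then $\delta'(e)=\mathcal H(\tau)=\delta(e)$. So $\delta'=\delta$.

($\Rightarrow$) Suppose $\delta$ fails to project at some node. Along any stream in $K$ it projects at all sufficiently long nodes. So it fails to project at some $f$ but projects at a child $f'$ of $f$, say along $\tau$. Change the output at $f$ to $\delta(f')$. Every stream in $K$ through $f$ had modulus greater than $|f|$, so no modulus increases. The modulus on $\tau$ decreases. ■

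**Lemma 6.** *(1) Tenable methods meet $t$, and data-minimal methods that meet $t$ are tenable. (2) A reliable tenable method can be replaced by a data-minimal method that meets $t$, with the same initial conjecture and bound.*

**Proof.** (1) If $H$ is due at $e$, no other hypothesis is tenable at $e$. So tenable methods meet $t$. If $\delta$ is data-minimal, it projects at each $e$ along some $\tau$, and $\tau\in\delta(e)$ by reliability. If $\delta$ also meets $t$, no rival of $\delta(e)$ is due on $\tau$ from $e$ onward. Thus $\tau$ is a witness.

(2) We hold each conjecture along a chosen stream, a device taken from the proof of [Schulte 1999, Thm. 17]. Let $\delta$ be reliable and tenable, with counter $c$. Assign to each node $e$ a node $u(e)\subseteq e$ and a stream $\tau(e)$ through $e$ as follows.

At the root, let $u(\langle\rangle)=\langle\rangle$ and let $\tau(\langle\rangle)$ be a witness for $\delta(\langle\rangle)$. At a child $e'$ of $e$, keep both values if $\tau(e)$ passes through $e'$. Otherwise *reset*: let $u(e')=e'$ and let $\tau(e')$ be a witness for $\delta(e')$ at $e'$.

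Put $\delta^*(e)=\delta(u(e))$ and $c^*(e)=c(u(e))$. If $\delta^*$ retracts at a child $e'$ of $e$, then $\delta$ retracts between $u(e)$ and $u(e')$. So $c^*$ is a counter for $\delta^*$. The stream $\tau(e)$ is a witness for $\delta^*(e)$ at $e$, and $\delta^*$ projects along it. Hence $\delta^*$ meets $t$ and projects everywhere.

It remains to check reliability. Let $\varepsilon\in K$. If there are infinitely many resets along $\varepsilon$, then eventually $|u(\varepsilon|n)|\ge\operatorname{mod}(\delta,\varepsilon)$, and $\delta^*$ is correct from then on. Otherwise $\varepsilon=\tau(\varepsilon|n)\in\delta^*(\varepsilon|n)$ for all large $n$. So $\delta^*$ is reliable, and Proposition 4 applies. ■

By this lemma, $d$ is the least bound of a reliable tenable method. I use this fact freely below.

**Theorem 9.** *Some data-minimal method starts with $H$, meets $t$ and has bound $\beta$ $\iff$ $H$ is tenable at $\langle\rangle$ and covers $\langle\rangle$ in $T^\beta$. Hence $d$ is the least $\beta$ with $T^{\beta+1}$ empty.*

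**Proof.** ($\Rightarrow$) The given method $\delta$ is reliable and tenable. Let $c$ be a counter for it with $c(\langle\rangle)\le\beta$. We first show:

($*$) If $c\ge\xi$ throughout $T^\xi$ and $c(e)\le\xi$, then $\delta(e)$ covers $e$ in $T^\xi$.

Indeed, if $f\in T^\xi$ extends $e$, then $c(f)=c(e)=\xi$, so $\delta(f)=\delta(e)$. Clause (a) now follows from tenability and clause (b) from reliability.

Next, $c\ge\xi$ throughout $T^\xi$, by induction on $\xi$. The zero and limit cases are immediate. For the successor case, ($*$) shows that no node with counter $\xi$ belongs to $T^{\xi+1}$. Finally, apply ($*$) with $e=\langle\rangle$ and $\xi=\beta$.

($\Leftarrow$) The root is not in $T^{\beta+1}$, so that tree is empty. Let $\rho(e)$ be the least $\xi$ with $e\notin T^{\xi+1}$. Then $e\in T^{\rho(e)}$, and some hypothesis covers $e$ in $T^{\rho(e)}$. That hypothesis is tenable at $e$ by clause (a).

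Set $\delta(\langle\rangle)=H$ and $c(\langle\rangle)=\beta$. At a child $e'$ of $e$ proceed as follows.

1. If $e'\in T^{c(e)}$, keep the conjecture and the counter.
2. Otherwise $\rho(e')<c(e)$. Set $c(e')=\rho(e')$, and let $\delta(e')$ cover $e'$ in $T^{\rho(e')}$.

By induction on length, $\delta(e)$ is tenable at $e$ and covers $e$ in $T^{c(e)}$. Clearly $c$ is a counter. Along any $\varepsilon\in K$, case 2 occurs finitely often. If $\xi$ is the final value of the counter, then $\varepsilon$ is a branch of $T^\xi$, so the final conjecture is true by clause (b). Thus $\delta$ is reliable and tenable, and Lemma 6 applies.

For the last assertion, $d\le\beta$ implies that $T^{\beta+1}$ is empty. Conversely, if $\beta$ is least with $T^{\beta+1}$ empty, then the root lies in $T^\beta$ and is covered there by a hypothesis, necessarily tenable at the root. So $d\le\beta$. ■

**Theorem 10.** *We have $d<\infty$ exactly when $m,r<\infty$, and then $\max(m,r)\le d\le(2\cdot\hat m)\oplus r$.*

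**Proof.** Lemma 6 gives $\max(m,r)\le d$. Suppose $m,r<\infty$. Let $M$ be reliable and meet $t$, with counter $a\le m$. Let $C$ be tenable, with counter $c\le r$.

Call $e$ *active* if $M(e)$ is a hypothesis tenable at $e$ and $a(e)>0$. For active $e$ write $a(e)=1+\xi(e)$, so that $\xi(e)<\hat m$. Define

$$\delta(e)=\begin{cases}M(e)&\text{if $e$ is active,}\\ C(e)&\text{otherwise.}\end{cases}$$

This method is tenable.

*Claim 1: $\delta$ is reliable.* Let $e=\varepsilon|n$ with $n\ge\operatorname{mod}(M,\varepsilon)$. Since $M$ meets $t$, the stream $\varepsilon$ is a witness for $M(e)$ at $e$. If $a(e)>0$, then $\delta(e)=M(e)$. If $a(e)=0$, then $M$ never retracts after $e$. By reliability $M(e)$ is then the only live hypothesis, so again $\delta(e)=C(e)=M(e)$.

*Claim 2: if $g\subseteq f$ are active and $a(g)=a(f)$, then every node between them is active.* The counter is constant from $g$ to $f$, so $M$ conjectures a single hypothesis $H$ there. No rival of $H$ is due at these nodes, because $M$ meets $t$. So a witness for $H$ at $f$ is a witness at each of them.

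Now define

$$p(e)=\begin{cases}2\cdot\xi(e)+1&\text{if $e$ is active,}\\ 2\cdot\xi(g)&\text{if $e$ is inactive and $g$ is its longest active initial segment,}\\ 2\cdot\hat m&\text{if $e$ has no active initial segment.}\end{cases}$$

Let $e'$ be a child of $e$. There are four cases.

1. *Both are active.* Then $p$ does not increase. If $\delta$ retracts, so does $M$, and $p$ decreases.
2. *Only $e$ is active.* Then $p$ drops from $2\cdot\xi(e)+1$ to $2\cdot\xi(e)$.
3. *Only $e'$ is active.* If $e$ has a longest active initial segment $g$, Claim 2 gives $\xi(e')<\xi(g)$. Otherwise use $\xi(e')<\hat m$. Either way $p$ decreases.
4. *Neither is active.* Then $p$ is unchanged. If $\delta$ retracts, so does $C$, and $c$ decreases.

Hence $p\oplus c$ is a counter for $\delta$. Its initial value is at most $(2\cdot\hat m)\oplus r$. ■

The constructions for Theorem 11 require three lemmas. From here on there are no deadlines unless I specify them.

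The **subproblem** $P_e$ consists of the streams of $K$ through $e$, with the prefix $e$ deleted, partitioned as before. A **sum** of finitely many problems $P_i$ has as its streams those of each $P_i$, prefixed by the item $i$. Its hypotheses are the copies of the hypotheses of the summands, except that we may *merge* some copies into one hypothesis. We never merge two from the same summand. Subproblems and sums of closed problems are closed.

**Lemma 16.**

1. *A method for $P$ with counter $c$ induces a method for $P_e$ with bound $c(e)$, preserving reliability and tenability. So passing to a subproblem does not increase $m$, $r$ or $d$.*
2. *The value $d(P_e)$ is the least $\xi$ with $e\notin T^{\xi+1}$, if there is one. If $\beta\le d(P)<\infty$, then $d(P_e)=\beta$ for some $e$.*
3. *In a sum, each of $m,r,d$ is at least its maximum over the summands, and $m$ equals that maximum. If each summand has a tenable method with bound $\beta$ and their initial conjectures are merged, the sum has a tenable method with bound $\beta$. That method is reliable if the given ones are.*

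**Proof.** (1) Restrict the method, replacing hypotheses that are not live at $e$ by "?". This creates no retractions.

(2) Whether a node is covered depends only on the part of the tree at or above it. So pruning commutes with passing to $P_e$, and Theorem 9 gives the first statement. If $\beta\le d(P)<\infty$, then $T^\beta$ is nonempty. It differs from $T^{\beta+1}$, since otherwise the pruning would never empty the tree. Take $e\in T^\beta\setminus T^{\beta+1}$.

(3) The summands are subproblems of the sum, which gives the lower bounds. For the upper bounds, start with "?" or with the merged hypothesis, respectively. After the first item follow the method for the selected summand. ■

The next lemma is the usual forcing argument for ordinal bounds (cf. [Luo and Schulte 2006]).

**Lemma 17.** *Suppose that each stream in $K$ has an ordinal **grade**. Suppose also that whenever $\varepsilon$ has grade $\xi>\zeta$, each $\varepsilon|n$ extends to a stream of grade $\zeta$ outside $\mathcal H(\varepsilon)$. Then any counter of a reliable method is at least $\xi$ at every node of a stream of grade $\xi$.*

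**Proof.** Use induction on $\xi$. Let $\varepsilon$ have grade $\xi$. It suffices to consider $\varepsilon|n$ with $n$ at least the modulus. Given $\zeta<\xi$, extend $\varepsilon|n$ to a stream $\tau\notin\mathcal H(\varepsilon)$ of grade $\zeta$. The method retracts on $\tau$ after time $n$, and its counter is at least $\zeta$ all along $\tau$. So the counter at $\varepsilon|n$ exceeds $\zeta$. ■

We now define the extremal problem $Q(\theta,\gamma)$. Its streams are the outputs of a device with two ordinal registers, $\xi$ and $\eta$, initially $\theta$ and $\gamma$. The device starts *free*. Whenever it is free it makes one of three moves.

- *Refine.* It emits $(\mathsf{refine},\eta',j)$ for some $\eta'<\eta$ and $j\in\{0,1\}$, sets $\eta$ to $\eta'$, and remains free.
- *Enter.* It emits $(\mathsf{enter},\xi',j)$ for some $\xi'<\xi$ and $j\in\{0,1\}$, and sets $\xi$ to $\xi'$. Then it either emits $\mathsf{stay}$ forever, or emits finitely many $\mathsf{stay}$ symbols followed by $\mathsf{leave}$ and is free again.
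- *Stop.* This is allowed only if $\eta=0$. It emits $\mathsf{stop}$ forever.

Some move is always available. The set of streams is closed, and each stream either stays forever or stops.

Each stream that stays forever is a hypothesis by itself. Call a legal sequence $s$ of refine symbols *complete* if it leaves $\eta=0$. For each complete $s$, the stopping streams whose refine symbols form the sequence $s$ make up one hypothesis $G_s$.

**Lemma 18.** *The problem $Q(\hat\alpha,\gamma)$ has $m=\alpha$, $r=\gamma$ and $d=(2\cdot\hat\alpha)\oplus\gamma$.*

**Proof.** To see that $m\le\alpha$, start with "?" and counter $\alpha$. On seeing $(\mathsf{enter},\xi',j)$, conjecture that the device now stays forever, and set the counter to $1+\xi'$. At the first $\mathsf{stop}$, conjecture the true $G_s$ and set the counter to $0$. Change nothing otherwise. This method is reliable, and its counter decreases at every retraction.

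To see that $r\le\gamma$, note that $G_s$ is live whenever $s$ extends the sequence of refine symbols seen so far. Conjecture such a $G_s$, and keep it as long as it is live. Retractions occur only at refine symbols, so the register $\eta$ is a counter.

Now let $\delta$ be reliable and tenable, with counter $c$. We show by induction on $\xi\oplus\eta$ that

$$c(e)\ge(2\cdot\xi)\oplus\eta$$

whenever $e$ leaves the device free with registers $\xi,\eta$.

Let $\eta'<\eta$. No hypothesis is live at both of the children of $e$ given by $(\mathsf{refine},\eta',0)$ and $(\mathsf{refine},\eta',1)$. So $\delta$ retracts at one of them, and $c(e)>(2\cdot\xi)\oplus\eta'$.

Let $\xi'<\xi$. Following $e$ by $(\mathsf{enter},\xi',j)$ and staying forever gives different hypotheses for $j=0$ and $j=1$. Choose one that differs from $\delta(e)$. Stay until $\delta$ conjectures it, and then refute it by leaving. The method has retracted at least twice, and the device is free with registers $\xi',\eta$. Therefore

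$$c(e)\ \ge\ \big((2\cdot\xi')\oplus\eta\big)+2\ >\ (2\cdot\xi'+1)\oplus\eta .$$

As $\xi'$ varies, this gives $c(e)>\mu\oplus\eta$ for every $\mu<2\cdot\xi$. The recursive definition of $\oplus$ completes the induction.

So $d\ge(2\cdot\hat\alpha)\oplus\gamma$. The upper bound of Theorem 10 is strictly increasing in $m$ and in $r$. Hence all three inequalities are equalities. ■

**Theorem 11.** *The triple $(m,r,d)=(\alpha,\gamma,\beta)$ occurs $\iff$ $\max(\alpha,\gamma)\le\beta\le(2\cdot\hat\alpha)\oplus\gamma$. Closed problems without deadlines suffice.*

**Proof.** Necessity is Theorem 10.

For sufficiency, let $D(\alpha)$ be the closed problem whose streams are the nonincreasing sequences of ordinals $\le\alpha$, classified by their final value. Conjecturing the latest value, and $\alpha$ at the root, is reliable and tenable with bound $\alpha$. Lemma 17, with the final value as grade, gives $m\ge\alpha$. The final value $0$ is always live. So $D(\alpha)$ has $m=d=\alpha$ and $r=0$.

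Choose a closed problem $P_1$ with $m\le\alpha$, $r\le\gamma$ and $d=\beta$ as follows. If $\beta=\alpha$, take $D(\alpha)$. Otherwise take a subproblem of $Q(\hat\alpha,\gamma)$ supplied by Lemmas 16(2) and 18. In $P_1$, let $G$ start a tenable method with bound $\gamma$, and let $H$ start a reliable tenable method with bound $\beta$.

Form a sum of $P_1$ with

- $P_2=D(\alpha)$, included if $0<\alpha<\beta$, and
- $P_3=Q(0,\gamma)$, included if $\gamma>0$.

Each added summand has at least two hypotheses, and *each* of its hypotheses starts a reliable tenable method with bound $\beta$. For $P_2$ this follows from Theorem 9, because its tree $T^\beta$ is empty. For $P_3$, the tenable method of Lemma 18 can start with any $G_s$. It has bound $\gamma\le\beta$, and it is reliable because every stream of $P_3$ stops.

In each added summand choose a hypothesis that starts a tenable method with bound $\gamma$, and merge it with $G$. If $H\ne G$, also merge one other hypothesis of that summand with $H$.

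By Lemma 16(3), the sum has $m\le\alpha$, $r\le\gamma$ and $d\le\beta$. Each of the three values is attained by a summand, so equality holds throughout. ■

**Proposition 12.** *For countable $\alpha,\gamma$, the values $m=\alpha$, $r=\gamma$, $d=(2\cdot\hat\alpha)\oplus\gamma$ occur in language identification from text.*

**Proof.** Call a finite output of the device for $Q(\hat\alpha,\gamma)$ a *record* if it contains neither $\mathsf{stay}$ nor $\mathsf{stop}$. The alphabet consists of the records and a symbol $\star_s$ for each complete $s$. It is countable. There are two kinds of language.

- For a record $w$ ending in an enter symbol, $L_w$ is the set of initial segments of $w$.
- For complete $s$, $L^s$ consists of $\star_s$ and all records whose sequence of refine symbols is an initial segment of $s$.

For $m\le\alpha$, start with "?" and counter $\alpha$. Conjecture $L_w$ when the set of items seen equals $L_w$, with counter $1+\xi$, where $\xi$ is the first register after $w$. Conjecture $L^s$, with counter $0$, once $\star_s$ appears. Otherwise change nothing. This method is reliable. Successive conjectures of the first kind have records that extend one another, so the counter decreases as required.

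For $r\le\gamma$, assign to each record its sequence of refine symbols, and assign $s$ to $\star_s$. The sequences assigned to the items seen form a chain. Keep a conjecture $L^s$ with $s$ extending the longest of them, changing it only when necessary. The value of $\eta$ after that longest sequence is a counter.

For the lower bound, present a run of the device by listing its successive records, and render $\mathsf{stay}$ by repeating the last record. The argument of Lemma 18 used three facts, all of which still hold. No language contains the records produced by both of two rival refine moves. Staying forever after the two rival enter moves enumerates two different languages $L_w$. Leaving produces a record outside $L_w$. So $d\ge(2\cdot\hat\alpha)\oplus\gamma$, and Theorem 10 again gives the three equalities. ■

**Corollary 13.** *If $\mathcal H$ is countable and $m<\infty$, then $d<\infty$ $\iff$ along every branch of $T$ some hypothesis stays live.*

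**Proof.** By Theorem 10 it suffices to show that the right side is equivalent to $r<\infty$. A tenable method with a counter stabilizes along every branch, and its final conjecture stays live there.

Conversely, enumerate $\mathcal H$ and always conjecture the first live hypothesis. This method retracts finitely often along every branch of $T$. It therefore has a counter, by a standard argument (cf. [Ambainis *et al.* 1999]). Put $f\prec e$ if $f$ extends $e$ and a retraction occurs after $e$ and no later than $f$. This relation is well-founded, and its rank function is a counter. ■

**Theorem 14.** *With at most $k$ hypotheses, a reliable $M$ with bound $\alpha$ yields (1) a data-minimal method with bound $\alpha+(k-1)$, and (2) one nowhere slower than $M$ with bound $(k-1)\cdot(\hat\alpha+1)$. Both bounds are sharp.*

**Proof.** Let $a\le\alpha$ be a counter for $M$, and put $N=k-1$.

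*Upper bound in (1).* Let $a'(e)=a(e)+1$ if $M(e)={?}$, and $a'(e)=a(e)$ otherwise. Then $a'$ never increases, and it decreases whenever the output of $M$ changes to a hypothesis. Let $\ell(e)$ be the number of live hypotheses. By reliability, $a'(e)=0$ implies $\ell(e)=1$.

Let $\delta(e)=M(e)$ if this is a live hypothesis. Otherwise let $\delta$ keep its previous conjecture if that is live, and choose any live hypothesis if it cannot. This method is reliable and tenable. Whenever it retracts, $\ell$ or $a'$ decreases. So the function equal to $a'(e)+(\ell(e)-2)$ when $\ell(e)\ge2$, and to $0$ when $\ell(e)=1$, is a counter. Its initial value is at most $\alpha+N$.

*Upper bound in (2).* Use the deadlines $t(\varepsilon)=\operatorname{mod}(M,\varepsilon)$. Call a node *forced* if some hypothesis is due there; equivalently, $M$ projects there. Let $A(e)$ be the set of hypotheses tenable at $e$. We need three facts.

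(i) If $e$ is forced, $A(e)=\{M(e)\}$. If $e$ is unforced, $A(e')\subseteq A(e)$ for each child $e'$. Both follow from the definition of a witness.

(ii) $A(e)$ is nonempty. To see this, follow a stream from $e$ to the first forced node and apply (i).

(iii) If $g\subseteq f$ are forced and $a(g)=a(f)$, all nodes between them are forced, because $M$ is constant from $g$ to $f$ and projects at $f$. In particular, all extensions of a forced node with counter $0$ are forced.

Let $\delta$ start with a tenable hypothesis, keep its conjecture while it is tenable, and otherwise choose any tenable hypothesis. Then $\delta$ meets $t$, and so it is reliable.

For forced $e$, put $p(e)=0$ if $a(e)=0$, and $p(e)=N\cdot(\xi+1)$ if $a(e)=1+\xi$. For unforced $e$, put

$$p(e)=N\cdot\xi+(|A(e)|-1).$$

Here $1+\xi$ is the value of $a$ at the longest forced initial segment of $e$, which is positive by (iii). If there is no such segment, $\xi=\hat\alpha$. We check that $p$ is a counter at a child $e'$ of $e$.

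1. *Both are forced.* Then $\delta$ agrees with $M$ at both nodes, and $p$ is a strictly increasing function of $a$.
2. *Only $e$ is forced.* Then $p$ passes from $N\cdot\xi+N$ to $N\cdot\xi+(|A(e')|-1)$. This is no increase. If $\delta$ retracts, then $|A(e')|\le k-1$ and it is a decrease.
3. *Neither is forced.* Then $A(e')\subseteq A(e)$, and the inclusion is proper if $\delta$ retracts.
4. *Only $e'$ is forced.* Let $\xi$ be as in the definition of $p(e)$. Then $a(e')<1+\xi$, by (iii) or because $\alpha<1+\hat\alpha$. So $p(e')\le N\cdot\xi\le p(e)$. If $\delta$ retracts, then $|A(e)|\ge2$ by (i), and the last inequality is strict.

Since $p(\langle\rangle)\le N\cdot(\hat\alpha+1)$, Lemma 6 gives the required method.

*Sharpness of (2).* Define a problem $R(\alpha,k)$ with $k$ colours. A stream consists of one or more rounds. Each round starts afresh with all $k$ colours and has three parts:

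- $N$ items, each striking out one remaining colour;
- the announcement of an ordinal, at most $\alpha$ in the first round and below the previous announcement in later rounds;
- any number of $\mathsf{stay}$ symbols.

A new round may begin only after a positive announcement. The last round has infinitely many $\mathsf{stay}$ symbols. The $k$ hypotheses say which colour survives the last round.

Let $M$ start with "?" and adopt the survivor at each announcement, using the announced ordinal as its counter. It is reliable with bound $\alpha$.

Let $\delta$ be data-minimal and nowhere slower than $M$, with counter $c$. Then $\delta$ is tenable for the deadlines $t=\operatorname{mod}(M,\cdot)$. The survivor of a round is due at its announcement. So a colour struck out in a round is untenable for the rest of that round. By always striking out the current conjecture, we can thus force $N$ retractions in each round.

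We claim that $c\ge N\cdot(\xi+1)$ immediately after an announcement $1+\xi$. Argue by induction on $\xi$. Begin a new round and force $N$ retractions, reaching a node $f$. Any $1+\xi'$ with $\xi'<\xi$ may be announced next, so

$$c(f)\ge\sup_{\xi'<\xi}N\cdot(\xi'+1)=N\cdot\xi .$$

Adding the $N$ retractions proves the claim. The same argument at the root, with $\hat\alpha$ in place of $\xi$, gives $c(\langle\rangle)\ge N\cdot(\hat\alpha+1)$.

*Sharpness of (1).* Let the first $k-2$ items strike out colours permanently. Then continue as in $R(\alpha,2)$ with the two remaining colours, without deadlines. Waiting for the first announcement again gives a reliable method with bound $\alpha$. Lemma 17 applies, with the last announcement as grade.

Against a reliable tenable method, use the permanent strikes to force $k-2$ retractions. In the first round strike out its current conjecture, announce $\alpha$, and stay forever. The method must retract once more, and its counter remains at least $\alpha$ all along this stream. So its initial counter is at least $\alpha+(k-1)$. ■

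**Theorem 15.** *For finite $E$, closed $K$ and $m<\infty$, we have $m\le d<\omega\cdot(m+1)$. Every pair of countable ordinals in this range occurs with two evidence items.*

**Proof.** We prove the upper bound by induction on $\alpha=m(P)$. Let $S$ be the tree of nodes $e$ with $m(P_e)=\alpha$. For $e\notin S$, the induction hypothesis gives $d(P_e)<\omega\cdot\alpha$. So $T^{\omega\cdot\alpha}\subseteq S$ by Lemma 16(2).

Every node of $S$ has a child in $S$. Otherwise, waiting for one of the finitely many possible items would give a bound below $\alpha$. Thus each node of $S$ lies on a branch of $S$, and these branches belong to $K$.

Let $M$ be reliable with bound $\alpha$. By Lemma 16(1) its counter equals $\alpha$ throughout $S$, so it never retracts within $S$. The nodes of $S$ where $M$ says "?" therefore form a tree. This tree has no branch, by reliability, so it is finite by König's lemma. Choose $n$ greater than the length of all its nodes.

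Let $e\in S$ have length $n$. The method keeps the hypothesis $M(e)$ along every branch of $S$ through $e$. So $M(e)$ contains all these branches and is live at every node of $S$ extending $e$. It therefore covers $e$ in $S$, and hence in $T^{\omega\cdot\alpha}$.

It follows that $T^{\omega\cdot\alpha+1}$ has no node of length $n$. A node without children in a tree is covered there by any live hypothesis. So $n$ further prunings empty the tree, and $d\le\omega\cdot\alpha+n$.

For the converse, fix for each countable $\xi>0$ a sequence $\xi_0,\xi_1,\dots$ of ordinals below $\xi$ in which each such ordinal occurs infinitely often. For $g\in\{0,1\}$ define closed sets of binary streams by

$$K^g_0=\{0^\omega\},\qquad K^g_\xi=\{0^\omega\}\cup\{\,0^n1u\varepsilon:\ n\in\omega,\ u\in\{0,1\}^{gn},\ \varepsilon\in K^g_{\xi_n}\}.$$

Regard each as a problem in which every stream is its own hypothesis.

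By induction, $m(K^g_\xi)\le\xi$. Conjecture $0^\omega$, with counter $\xi$, until a $1$ appears. If it follows $n$ zeros, lower the counter to $\xi_n$, say "?" while $u$ is incomplete, and then follow the method for $K^g_{\xi_n}$.

For $g=0$ this method is tenable. Give $0^\omega\in K^0_\xi$ the grade $\xi$, and let $0^n1\varepsilon$ inherit the grade of $\varepsilon$ in $K^0_{\xi_n}$. Lemma 17 then shows that $K^0_\alpha$ has $m=d=\alpha$.

For $g=1$, note that when hypotheses are single streams, prefixing a free bit raises $d$ by at least one. This is because one value of the bit refutes the initial conjecture, as in the mistake-tree argument of [Littlestone 1988]. Hence $d(K^1_\xi)\ge d(K^1_{\xi_n})+n$ for all $n$. By induction, $d(K^1_\xi)\ge\omega\cdot\xi$.

Given $\beta<\omega\cdot(\alpha+1)$, prefix enough free bits to $K^1_\alpha$ to obtain a problem with $m\le\alpha$ and $d\ge\beta$. Its $d$ is an ordinal by the first part of the proof. By Lemma 16 it has a subproblem with $m\le\alpha$ and $d=\beta$. Form the sum of this subproblem with $K^0_\alpha$, using the prefixes $0$ and $1$ and merging the initial conjectures of optimal data-minimal methods. Since $\alpha\le\beta$, Lemma 16(3) gives $m=\alpha$ and $d=\beta$. ■
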